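\documentclass[10pt,final,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Online Abstract Dynamic Programming without Contraction:\\ Horizon-Free Tracking by Value Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies online abstract dynamic programming with $n$ states, in which the mapping drifts by at most $\rho$ per step and each update has error at most $e$. The existing bounds that are linear in $\rho+e$ blow up as the contraction modulus $\alpha$ tends to one. It is shown that contraction is not needed. If the mappings are merely nonexpansive in a weighted sup-norm, relaxed online value iteration keeps the Bellman residual below $C_n(\rho+e)$, up to a vanishing transient, where $C_n=2^{O(n^2)}$ depends on nothing but $n$. For Markovian decision problems (MDPs), $C_n$ is polynomial in $n$, whereas for minimax models it must be exponential. For contractive models, $C_n$ can also be replaced by $O(n^2\log\frac{2}{1-\alpha})$, which is nearly tight. In particular, for a fixed number of states, the loss of the greedy policy in a discounted MDP grows linearly rather than quadratically with the horizon $1/(1-\alpha)$. Shortest path and average cost problems are treated as further examples.
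\end{abstract}

\section{Introduction}\label{s1}

Abstract dynamic programming (DP) describes a sequential decision problem by a single mapping, and thereby treats Markovian decision problems (MDPs), stochastic shortest path (SSP) problems, and minimax control in one framework \cite{denardo,bertsekas}. Its models are usually divided into contractive, semicontractive, and noncontractive ones. The last two classes contain the standard undiscounted problems, whose mappings are nonexpansive in the sup-norm but need not contract.

When the problem changes while it is being solved, one can only track its solution. Li and Xie \cite{lixie} formulated this as {\em online abstract DP}, building on the work of Bernstein and Dall'Anese \cite{bernstein}. For contractive models with modulus $\alpha$, they bounded the tracking error of value iteration (VI) with one update per step by $(\rho+e)/(1-\alpha)$, where $\rho$ measures the drift and $e$ the approximation error. They obtained similar bounds for policy iteration (PI), and left the semicontractive and noncontractive models for future work. Recent studies of drifting MDPs also rely on discounting \cite{zhang,khodadadian}. The same dependence on the horizon $1/(1-\alpha)$ underlies the classical bound $2\alpha e/(1-\alpha)^2$ on the policy loss of approximate VI \cite{ndp}, which is tight \cite{scherrer}.

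Without contraction, it is customary to average each update with the current iterate. This is Schweitzer's aperiodicity transformation \cite{schweitzer}, or the Krasnosel'skii--Mann iteration. For a fixed mapping its residual is $O(1/\sqrt{k})$ in any normed space \cite{baillon,cominetti}; see \cite{leeryu} for average cost MDPs. Under persistent perturbations, however, the known guarantees are of square-root type. The estimate in \cite{bravo} yields a residual of order $\sqrt{De}$, where $D$ is the size of the region containing the iterates. For contractions this amounts to $e/\sqrt{1-\alpha}$. Square-root bounds are also obtained for time-varying mappings in Hilbert spaces \cite{dallanese}. For linear systems, on the other hand, the dimension is known to control the peak gain in terms of the $H_\infty$ norm \cite{boyd}.

This raises the question of whether a bound linear in $\rho+e$ survives for nonlinear DP mappings when contraction is dropped. This paper answers it for finite state spaces. The error is measured by the Bellman residual, which controls the quality of the greedy policy. The contributions are as follows.
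\begin{enumerate}
\item For every nonexpansive model with $n$ states, the asymptotic residual of relaxed online VI is at most $2^{O(n^2)}(\rho+e)$ (Theorem \ref{t2}). No discount factor, mixing time, hitting time, or number of controls enters the bound, and the algorithm has no parameter to tune.
\item For concave models, which include all MDPs, the constant is polynomial in $n$ (Theorem \ref{t3}). For minimax models it is at least exponential (Theorem \ref{t4}).
\item For contractive models, the constant is also $O(n^2\log\frac{2}{1-\alpha})$ (Theorem \ref{t1}), and Theorem \ref{t4} shows that this logarithm is nearly necessary.
\end{enumerate}
To the best of our knowledge, no horizon-free bound linear in the perturbation was previously available, even for approximate VI on a fixed MDP.

Several ingredients have precedents. Coloring pairs of points by a coordinate that attains their distance is a standard device for polyhedral norms \cite{lemmens}, and related combinatorial arguments bound the length of self-contracted curves \cite{stepanov,zolotov}. The random walk behind Lemma \ref{l2} is inspired by \cite{baillon,cominetti}. We also use random weights in the spirit of the isolation lemma \cite{mvv}, and an extension formula of McShane type \cite{mcshane}.

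Section \ref{s2} states the problem, and Section \ref{s3} develops the basic estimates. The horizon-free bounds are given in Section \ref{s4} and the lower bound in Section \ref{s5}. Sections \ref{s6} and \ref{s7} contain examples and the conclusion.

\section{Problem Formulation}\label{s2}

Let $X$ be a set of $n$ states, and let $U(x)$ be an arbitrary nonempty set of controls at $x\in X$. Cost functions are identified with vectors $J\in\mathbb{R}^n$, inequalities between vectors are componentwise, and $\one$ is the all-ones vector. At each time $k\in\mathbb{N}$ a mapping $H_k$ is revealed, which defines
\begin{align*}
(T_{k,\mu}J)(x)=H_k(x,\mu(x),J),\qquad (T_kJ)(x)=\inf_{u\in U(x)}H_k(x,u,J),
\end{align*}
where $\mu$ is a policy and the infimum is assumed to be finite. A policy $\mu$ is {\em greedy} for $J$ if $T_{k,\mu}J=T_kJ$. Throughout, $\|\cdot\|$ is the sup-norm. A weighted sup-norm reduces to this case by rescaling the coordinates.

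\begin{assumption}[Nonexpansiveness]\label{a1}
$\|T_kJ-T_kJ'\|\leq\|J-J'\|$ for all $k,J,J'$, and $T_0$ has a fixed point $J_0^*$.
\end{assumption}

\begin{assumption}[Monotonicity]\label{a2}
If $J\leq J'$, then $T_kJ\leq T_kJ'$ for all $k$.
\end{assumption}

Fixed points need not be unique. The algorithm studied here is {\em relaxed approximate online VI}, which generates any sequence satisfying
\begin{align}
\|J_{k+1}-S_kJ_k\|\leq e_k,\qquad S_kJ:=\tfrac12(J+T_kJ).\label{alg}
\end{align}
The goal is to bound the {\em Bellman residual} $\|T_kJ_k-J_k\|$. The drift is measured by how far the finite-horizon costs move, namely by numbers $\rho_k$ such that
\begin{align}
\|S_{k+1}^sJ-S_k^sJ\|\leq\rho_k\quad\text{for all }s\geq1\text{ and all }J\in\{J_0,J_1,\ldots\}.\label{drift}
\end{align}
For $s=1$ this bounds the difference of consecutive mappings. For contractions and $s\to\infty$, it bounds the difference of consecutive optimal costs. These are the two kinds of drift used in \cite{lixie}. All bounds below are stated in terms of
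\begin{align}
\beta_k:=\frac{\|J_0-J_0^*\|}{k}+\bar\rho_k,\qquad \bar\rho_k:=\max_{0\leq a<k}\frac{1}{k-a}\sum_{j=a}^{k-1}(\rho_j+e_j).\label{beta}
\end{align}
With $\rho:=\sup_k\rho_k$ and $e:=\sup_ke_k$, one has $\limsup_k\beta_k\leq\rho+e$.

\begin{example}[MDPs with Time-Varying Costs]\label{e1}
Let
\begin{align}
H_k(x,u,J)=g_k(x,u)+\alpha\sum_{y\in X}p_{xy}(u)J(y),\label{mdp}
\end{align}
with finitely many controls, $\alpha\in(0,1]$, and $\sum_yp_{xy}(u)\leq1$. Suppose that vectors $z^+,z^-$ of norm at most $\gamma_k$ satisfy
\begin{align*}
T_{k+1}(J+z^+)\leq T_kJ+z^+,\qquad T_{k+1}(J+z^-)\geq T_kJ+z^-\qquad\text{for all }J.
\end{align*}
By monotonicity, the same inequalities hold with $S_{k+1}^s,S_k^s$ in place of $T_{k+1},T_k$. Hence (\ref{drift}) holds with $\rho_k=2\gamma_k$.

For $\alpha<1$, take as $z^+$ and $z^-$ the maximal and minimal discounted costs for the stage cost $g_{k+1}-g_k$. Then one can take $\gamma_k=\max_\mu\|J_{k+1,\mu}-J_{k,\mu}\|$, where $J_{k,\mu}$ is the fixed point of $T_{k,\mu}$. This is the quantity $\gamma_{1,k}$ used for online PI in \cite{lixie}.
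\end{example}

This section ends with a well-known fact of Erd\H{o}s--Szekeres type.

\begin{lemma}\label{l1}
For any $4^n+1$ points $P_1,P_2,\ldots$ in $\mathbb{R}^n$, there are $j<l<m$ such that $\|P_m-P_j\|=\|P_m-P_l\|+\|P_l-P_j\|$.
\end{lemma}
\begin{proof}
Color each pair $j<l$ by one of the $2n$ signed coordinate functionals that attains $\|P_l-P_j\|$. Let $C_l$ be the set of colors of the pairs $(j,l)$ with $j<l$. Then $C_l=C_m$ for some $l<m$. So $(l,m)$ has the same color as some $(j,l)$, and this gives the equality.
\end{proof}

\section{Relaxed Online Value Iteration}\label{s3}

This section first treats exact iterations with a fixed mapping, and then reduces (\ref{alg}) to a family of such iterations.

\subsection{Time-Invariant Mappings}

Let $p$ be the maximum of $M\leq2n$ linear functionals on a real vector space, and put $\Gamma:=4000n^2$. Call a sequence $z_0,\ldots,z_N$ {\em admissible} for $p$ if the points $y_t:=2z_{t+1}-z_t$ satisfy
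\begin{align*}
p(y_t-y_a)\leq p(z_t-z_a),\qquad 0\leq a\leq t<N.
\end{align*}
Every orbit of $S_k$ is admissible for the sup-norm. Segments of admissible sequences are admissible, and the sublinearity of $p$ gives
\begin{align}
p(z_{t+1}-z_{a+1})\leq p(z_t-z_a).\label{shift}
\end{align}
It is essential in the next lemma that the coefficient of $\sigma$ is exactly one.

\begin{lemma}\label{l2}
Let $z_0,\ldots,z_N$ be admissible, with $N\geq1$.
\begin{enumerate}
\item[(a)] If $\sigma\in\mathbb{R}$, $\delta\geq0$, and $p(z_t-z_a)\leq\sigma(t-a)+\delta$ for all $a\leq t$, then $p(z_N-z_{N-1})\leq\sigma+\Gamma\delta/N$.
\item[(b)] If $s\geq1$ and $N\geq2\Gamma s$, then $p(z_s-z_0)/s\geq2p(z_N-z_{N-1})-p(z_1-z_0)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Assume $\delta>0$. Put $G=500M^2$, and for $0\leq s\leq t\leq N$ define
\begin{align*}
f(t,s)=p(z_t-z_{t-s})-\sigma s,\qquad B(t,s)=\frac{2\delta Gs}{t+Gs},
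\end{align*}
with $B(0,0)=0$. It suffices to prove $f\leq B$, since $B(N,1)\leq\Gamma\delta/N$. Suppose that $f-B$ has a positive maximum, attained at $(t,s)$. Then $s\geq1$, and $B(t,s)<\delta$ gives $Gs<t$. We claim that there is a random pair $(t',s')\in[t-2s,t]\times[0,2s]$ with
\begin{align}
f(t,s)\leq\mathbb{E}f(t',s'),\qquad\mathbb{E}s'=s,\qquad\mathbb{E}(s'-s)^2\geq\frac{s^2}{4M^2}.\label{walk}
\end{align}

If $s<M$, put $a=t-s$. Expanding $z_t=\frac12y_{t-1}+\frac14y_{t-2}+\frac14z_{t-2}$, and likewise $z_a$, gives
\begin{align*}
4(z_t-z_a)=(y_{t-1}-y_{a-1})+(y_{t-1}-y_{a-2})+(y_{t-2}-y_{a-1})+(z_{t-2}-z_{a-2}).
\end{align*}
Hence $4f(t,s)\leq f(t-1,s)+f(t-1,s+1)+f(t-2,s-1)+f(t-2,s)$, which proves (\ref{walk}).

If $s\geq M$, consider the $M+1$ times $t-j\lfloor s/M\rfloor$, $0\leq j\leq M$. For two of them, say $t_1<t_2$, the same functional attains $p(z_{t_1}-z_{t_1-s})$ and $p(z_{t_2}-z_{t_2-s})$. Put $r=t_2-t_1\in[s/(2M),s]$. Using (\ref{shift}) and then exchanging the two left endpoints yields
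\begin{align*}
2f(t,s)\leq f(t_1,s)+f(t_2,s)\leq f(t_2,s+r)+f(t_1,s-r),
\end{align*}
which again proves (\ref{walk}).

Now $B$ is nonincreasing in its first argument, and $B(t-2s,s)-B(t,s)\leq4\delta Gs^2/t^2$. On $[0,2s]$, the second derivative of $B(t-2s,\cdot)$ is at most $-2\delta G^2/(27t^2)$. Therefore
\begin{align*}
\mathbb{E}B(t',s')\leq B(t,s)+\frac{\delta Gs^2}{t^2}\Big(4-\frac{G}{108M^2}\Big)<B(t,s).
\end{align*}
Together with (\ref{walk}), this contradicts the choice of $(t,s)$.

(b) Let $\sigma_1=p(z_1-z_0)$ and $\sigma_s=p(z_s-z_0)/s\leq\sigma_1$. Cut any interval into pieces of length $s$ and a remainder. By (\ref{shift}), the hypothesis of (a) holds with $\sigma=\sigma_s$ and $\delta=s(\sigma_1-\sigma_s)$. Thus $p(z_N-z_{N-1})\leq(\sigma_s+\sigma_1)/2$.
\end{proof}

\subsection{Time-Varying Mappings}

Fix $k\geq1$ and an integer $\Lambda\geq2$, and write $S=S_k$, $T=T_k$, and $\beta=\beta_k$. Put $q=\lfloor\log_\Lambda k\rfloor$, $N_i=\Lambda^{q-i}$ for $0\leq i\leq q$, and $N_{q+1}=0$. With time measured from $k$, the $i$th {\em frozen orbit} and its velocity are
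\begin{align*}
W_t^i:=S^{t+N_i}J_{k-N_i},\qquad v_t^i:=W_{t+1}^i-W_t^i,\qquad t\geq-N_i.
\end{align*}
All times are integers. The speed $\|v_t^i\|$ is nonincreasing in $t$. Let $r_i:=\|v^i_{-N_{i+1}}\|$, which for $i<q$ is the speed when the next orbit starts. Finally, put $r_{-1}:=0$ and $\Delta:=12\Gamma\Lambda\beta$.

\begin{lemma}\label{l3}
Under Assumption \ref{a1}, the following hold.
\begin{enumerate}
\item[(a)] $\|W_t^i-W_t^j\|\leq2\beta N_i$ for $i\leq j$ and $t\geq-N_j$.
\item[(b)] $\|v_t^i\|\leq r_{i-1}+\Delta$ for $t\geq-N_i/2$. In particular, $r_i\leq r_{i-1}+\Delta$.
\item[(c)] $\|T_kJ_k-J_k\|\leq2r_q+4\beta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $0\leq a\leq b\leq k$. For $a\leq j<b$, (\ref{alg}) and (\ref{drift}) give $\|S_{j+1}^{b-j-1}J_{j+1}-S_j^{b-j}J_j\|\leq\rho_j+e_j$. Summing over $j$, and then replacing $S_a$ by $S$ by means of (\ref{drift}), gives
\begin{align}
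\|J_b-S^{b-a}J_a\|\leq2(k-a)\bar\rho_k.\label{shadow}
\end{align}
This proves (a) at $t=-N_j$, and nonexpansiveness extends it to later times. It also gives $\|J_k-W_0^q\|\leq2\beta$, and hence (c).

For $i\geq1$, part (a) implies $\|W_t^i-W_a^i\|\leq r_{i-1}(t-a)+4\beta\Lambda N_i$ for $-N_i\leq a\leq t$. For $i=0$, the point $W_t^0$ is within $2k\bar\rho_k$ of $S^{t+k}J_0$ by (\ref{shadow}), and thus within $3k\bar\rho_k$ of $S_0^{t+k}J_0$. The latter point is within $\|J_0-J_0^*\|$ of $J_0^*$. So $W^0$ has diameter at most $6k\beta\leq6\beta\Lambda N_0$. In both cases, (b) follows from Lemma \ref{l2}(a) on the segment from $-N_i$ to $t+1$, whose length is at least $N_i/2$.
\end{proof}

The first tracking bound follows at once.

\begin{theorem}\label{t1}
Under Assumption \ref{a1}, the iterates (\ref{alg}) satisfy, for all $k\geq1$,
\begin{align}
\|T_kJ_k-J_k\|\leq50\,\Gamma\beta_k\log_2(2k).\label{logk}
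\end{align}
If all $T_k$ are contractions with modulus $\alpha<1$, then
\begin{align}
\limsup_{k\to\infty}\|T_kJ_k-J_k\|\leq150\,\Gamma(\rho+e)\log_2\frac{4}{1-\alpha}.\label{logH}
\end{align}
\end{theorem}
\begin{proof}
Take $\Lambda=2$. Lemma \ref{l3} gives $r_q\leq24\Gamma\beta(q+1)$, and then (\ref{logk}). In the contractive case, $S_k$ has modulus $(1+\alpha)/2$, and its fixed point $J_k^*$ moves by at most $\rho$ per step. As in \cite[Theorem 1]{lixie}, it follows that $\limsup_k\|J_k-J_k^*\|\leq2(\rho+e)/(1-\alpha)$. Now apply (\ref{logk}) to the last $\lceil1/(1-\alpha)\rceil$ steps only. For these, the quantity (\ref{beta}) is at most $3(\rho+e)+o(1)$.
\end{proof}

\section{Horizon-Free Tracking}\label{s4}

The logarithm in Theorem \ref{t1} counts time scales, at each of which the perturbations may raise the speed by $\Delta$. This section shows that such gains cannot accumulate indefinitely. Since Theorem \ref{t1} covers $\beta=0$, assume $\beta>0$. For $0\leq\sigma<r_q$, let $i(\sigma)$ be the first index $i$ with $r_i>\sigma$.

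\subsection{Nonexpansive Models}

\begin{theorem}\label{t2}
There is an absolute constant $C$ such that, under Assumption \ref{a1}, the iterates (\ref{alg}) satisfy, for all $k\geq1$,
\begin{align*}
\|T_kJ_k-J_k\|\leq2^{Cn^2}\beta_k.
\end{align*}
In particular, $\limsup_k\|T_kJ_k-J_k\|\leq2^{Cn^2}(\rho+e)$.
\end{theorem}
\begin{proof}
Set
\begin{align*}
M=2n,\quad K=4^n+1,\quad\Lambda=200\Gamma M(K+1),\quad\omega=10\Lambda^M\Delta,\quad R=(K+1)\omega.
\end{align*}
Then $R=2^{O(n^2)}\beta$, so by Lemma \ref{l3}(c) it suffices to prove $r_q\leq R$. Suppose not. For $1\leq l\leq K$, let $\sigma_l=l\omega$ and $i_l=i(\sigma_l)$. By Lemma \ref{l3}(b), $i_1<\cdots<i_K<q$, and for $i=i_l$,
\begin{align}
\|v_t^i\|\leq\sigma_l+\Delta\leq R\quad(t\geq-N_i/2),\qquad\|v^i_{-N_{i+1}}\|>\sigma_l.\label{level}
\end{align}

{\em Step 1: Each of these orbits is nearly straight up to time $0$.} We show that there is $\tau_l\in[N_{i_l}/4,N_{i_l}/2]$ with
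\begin{align}
\|W_0^{i_l}-W_{-\tau_l}^{i_l}\|\geq(\sigma_l-\omega/4)\tau_l.\label{straight}
\end{align}
Write $W=W^{i_l}$, $h=N_{i_l}/\Lambda$, and $L=\Lambda/4$. For each of the $M$ signed coordinate functionals $\ell$, and for $-N_{i_l}/2\leq a\leq t$, define the deficits
\begin{align*}
d_\ell(a,t)=(\sigma_l+\Delta)(t-a)-\ell(W_t-W_a),\qquad d(a,t)=\min_\ell d_\ell(a,t).
\end{align*}
Each $d_\ell$ is additive over adjacent intervals and lies between $0$ and $2R(t-a)$. By (\ref{shift}), $d$ does not increase when an interval is shifted to earlier times.

Let $t_0=-(2\Gamma M+1)h$. Lemma \ref{l2}(b) on the segment from $t_0$ to $-h+1$, together with (\ref{level}), gives $d(t_0,t_0+Mh)\leq2\Delta Mh$. For $0\leq j\leq M$, put
\begin{align*}
\theta_j=2\Delta MhL^{M-j},\qquad F_j=\{\ell:d_\ell(t_0,t_0+jh)\leq\theta_j\}.
\end{align*}
These $M+1$ sets are nested and nonempty, so $F_j=F_{j+1}$ for some $j<M$. With $t_1=t_0+(j+1)h$, we claim that
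\begin{align}
d(t_0-sh,t_1)\leq(s+1)\theta_{j+1},\qquad s=0,\ldots,L.\label{extend}
\end{align}
This holds for $s=0$ because $F_{j+1}$ is nonempty. Suppose it holds for some $s<L$. Shifting by $h$ gives an $\ell$ with
\begin{align*}
d_\ell(t_0-(s+1)h,t_1-h)\leq(s+1)\theta_{j+1}\leq\theta_j.
\end{align*}
This interval contains $[t_0,t_0+jh]$, so $\ell\in F_j=F_{j+1}$. Hence $d_\ell(t_1-h,t_1)\leq\theta_{j+1}$, and additivity proves (\ref{extend}) for $s+1$.

Take $\tau_l=Lh-t_0$, which lies in $[N_{i_l}/4,N_{i_l}/2]$. Since $h\leq4\tau_l/\Lambda$,
\begin{align*}
d(-\tau_l,0)\leq(L+1)\theta_1+2R|t_0|\leq4\Delta ML^Mh+6\Gamma MRh\leq\Big(\Delta\Lambda^M+\frac{24\Gamma MR}{\Lambda}\Big)\tau_l\leq\frac{\omega\tau_l}{4}.
\end{align*}
This proves (\ref{straight}).

{\em Step 2: A fast orbit cannot move quickly away from a slow point.} Let $P_l=W^{i_l}_{-\tau_l}$, and take $j<l<m$. Then $\tau_m\leq2\tau_l/\Lambda$. Put $s=\tau_l-\tau_m$. The point $S^sP_l=W^{i_l}_{-\tau_m}$ is within $8\beta\tau_l$ of $P_m$ by Lemma \ref{l3}(a), and within $R\tau_m$ of $W_0^{i_l}$ by (\ref{level}). Hence (\ref{straight}) gives
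\begin{align*}
\|P_m-P_l\|\geq(\sigma_l-\omega/4-2R/\Lambda-8\beta)\tau_l>(\sigma_l-\omega/2)\tau_l.
\end{align*}
On the other hand, $\|S^sP_j-P_j\|\leq(\sigma_j+\Delta)s$, so
\begin{align*}
\|P_m-P_j\|&\leq8\beta\tau_l+\|S^sP_l-S^sP_j\|+\|S^sP_j-P_j\|\\
&\leq\|P_l-P_j\|+(\sigma_j+\Delta+8\beta)\tau_l<\|P_l-P_j\|+(\sigma_l-\omega/2)\tau_l.
\end{align*}
The triangle inequality is thus strict for all $j<l<m$, contradicting Lemma \ref{l1}.
\end{proof}

\begin{remark}
Neither monotonicity nor boundedness of the iterates has been used. Several updates per time step are covered by repeating each mapping. For instance, with $m$ exact updates per mapping, the residual at the end of each batch is asymptotically at most $2^{Cn^2}\rho/m$.
\end{remark}

\subsection{Concave Models}

For MDPs, the following property is available in addition. It holds whenever $H_k$ is affine in $J$, as in (\ref{mdp}).

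\begin{assumption}[Concavity]\label{a3}
For all $k$ and $x$, the function $J\mapsto(T_kJ)(x)$ is concave.
\end{assumption}

\begin{theorem}\label{t3}
There is an absolute constant $C$ such that, under Assumptions \ref{a1}--\ref{a3}, the iterates (\ref{alg}) satisfy, for all $k\geq1$,
\begin{align*}
\|T_kJ_k-J_k\|\leq Cn^{27}\beta_k.
\end{align*}
\end{theorem}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

\begin{remark}
The exponent has not been optimized. The point of Theorem \ref{t3} is that it is independent of $n$, in contrast with Theorem \ref{t4} below. Unless the horizon is extremely long, (\ref{logH}) is the better estimate.
\end{remark}

\section{A Lower Bound for Minimax Models}\label{s5}

This section shows that the constant must be exponential when concavity is dropped. The construction passes an increasing speed along exponentially many subsets of the states.

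\begin{theorem}\label{t4}
Let $m\geq2$, $n=2m$, $K=\binom{m}{\lfloor m/2\rfloor}$, and $0<1-\alpha\leq(3K)^{-2K-3}$. There are monotone contractions $T_k$ with modulus $\alpha$ on $n$ states, and iterates (\ref{alg}) with $J_0=J_0^*$, such that
\begin{align*}
\limsup_{k\to\infty}\|T_kJ_k-J_k\|\geq K.
\end{align*}
This can be achieved with $\rho=0$ and $e\leq5$, and also with $\rho\leq10$ and $e=0$.
\end{theorem}
\begin{proof}
{\em Step 1: A path.} Split $X$ into two sets $X_0,X_1$ of size $m$. Choose distinct sets $A_l\subset X_{l\bmod2}$ of size $\lfloor m/2\rfloor$ for $0\leq l\leq K$, and put $A_{K+1}=\emptyset$. We define vectors $Y_t$ and $v_t$, starting from $Y_0=0$. During {\em excursion} $l$, all states $x\in A_l$ move together, and the pair $(v_t(x),\,Y_{t+1}(x)-Y_t(x))$ goes through five phases:
\begin{enumerate}
\item {\em descent:} $(0,-1)$ for $b_l$ steps;
\item {\em acceleration:} $(1,1),(2,2),\ldots,(l-1,l-1)$;
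\item {\em hold:} $(l,l)$ for $h_l$ steps;
\item {\em run:} $(l,l+2)$ for $f_l$ steps;
\item {\em braking:} $(l-1,l-1),\ldots,(1,1)$.
\end{enumerate}
Phases 2 and 5 are empty for $l\leq1$. Outside its excursions, a state has $Y_t(x)=v_t(x)=0$. The lengths are defined backward from $f_K=K$ by
\begin{align*}
h_l=1+(l+2)f_l+l^2,\qquad b_l=l(l-1)+lh_l+(l+2)f_l,\qquad f_{l-1}=K+b_l+(l-1)+h_l.
\end{align*}
Thus each excursion returns to $0$, and $h_l$ exceeds the total rise in phases 4 and 5.

Excursion $0$ starts at time $0$. For $l\geq1$, phases 1--3 of excursion $l$ occupy all but the first $K$ steps of run $l-1$. Excursions of the same parity therefore do not overlap, so $Y_t\leq0$ and $v_t\geq0$ are well defined. After excursion $K$, repeat everything periodically. Since $b_l\leq6K^2f_l$ and $f_{l-1}\leq9K^2f_l$, we have
\begin{align}
\|Y_t\|\leq(3K)^{2K+3},\qquad\|Y_{t+1}-Y_t-v_t\|\leq2,\qquad\|v_{t+1}-v_t\|\leq1.\label{sizes}
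\end{align}

{\em Step 2: A comparison property.} Let $s,t$ be times in one period, in either order. Suppose that $x$ maximizes $Y_t-Y_s$ and that the maximum is positive. We claim that $v_t(x)\leq v_s(x)$.

Otherwise $v_t(x)>0$, so at time $t$ the state $x$ is in phases 2--5 of an excursion $l\geq1$. Then $Y_s(x)<Y_t(x)<0$, so at time $s$ it is in some excursion $j$. If $j\neq l$, take $x'\in A_j\setminus A_l$. Then $Y_s(x')=Y_s(x)$ and $Y_t(x')=0$, so $x$ is not a maximizer.

If $j=l$, then $v_s(x)<v_t(x)$ and $Y_s(x)<Y_t(x)$ force $s<t$, with $s$ in phase 1 or 2. Take $x'\in A_{l-1}\setminus A_{l+1}$. Until hold $l$ ends, $x'$ rises by $l+1$ per step, while $x$ rises by at most $l$. At that moment the lead of $x'$ is at least $h_l$, which exceeds the remaining rise of $x$. Moreover, $x'$ does not descend before excursion $l$ is over. Again $x$ is not a maximizer, and the claim follows.

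{\em Step 3: The model.} Put $Z_t=Y_t-2v_t$ and $p_+(J)=\max\{0,\max_xJ(x)\}$. By Step 2, $p_+(Y_t-Y_s)\leq p_+(Z_t-Z_s)$ for all $s,t$. Let the controls be the times $s$ of one period, and define
\begin{align*}
H(x,s,J)=\alpha Y_s(x)+\alpha\,p_+(J-Z_s).
\end{align*}
This is a minimax model, in which an opponent either chooses the next state or stops. Its mapping $T$ is a monotone contraction with modulus $\alpha$, and $TZ_t=\alpha Y_t$. In particular, $Z_0=0$ is its fixed point. By (\ref{sizes}), the vector
\begin{align*}
\xi_t:=Z_{t+1}-\tfrac12(Z_t+TZ_t)=(Y_{t+1}-Y_t-v_t)-2(v_{t+1}-v_t)+\tfrac{1-\alpha}{2}Y_t
\end{align*}
has norm at most $5$. During run $K$, $\|TZ_t-Z_t\|\geq2K-1\geq K$. So $J_k=Z_k$ gives the example with $\rho=0$.

For the other example, let $c_0=0$, $c_{k+1}=c_k-\xi_k$, and $T_kJ=c_k+T(J-c_k)$. Then $J_k=c_k+Z_k$ satisfies (\ref{alg}) with $e_k=0$, and (\ref{drift}) holds with $\rho_k=2\|\xi_k\|\leq10$.
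\end{proof}

\begin{remark}
Since $K\geq2^{n/2}/n$, the best constant in Theorem \ref{t2} lies between $2^{\Omega(n)}$ and $2^{O(n^2)}$. If $\tau:=1/(1-\alpha)$ equals $(3K)^{2K+3}$, then $K=\Theta(\log\tau/\log\log\tau)$ and $n=O(\log\log\tau)$. On these models, (\ref{logH}) is therefore tight up to a factor $O((\log\log\tau)^3)$.
\end{remark}

\section{Examples}\label{s6}

In the first three examples, $C_n=Cn^{27}$ is the constant of Theorem \ref{t3}, and $\mu_k$ is greedy for $J_k$ at time $k$.

\begin{example}[Discounted MDPs]
Consider (\ref{mdp}) with $\alpha<1$. Both $J_{k,\mu_k}$ and $J_k^*$ are within $\|T_kJ_k-J_k\|/(1-\alpha)$ of $J_k$. Let $\gamma=\sup_k\gamma_k$, with $\gamma_k$ as in Example \ref{e1}. Theorems \ref{t1} and \ref{t3} give
\begin{align*}
\limsup_{k\to\infty}\|J_{k,\mu_k}-J_k^*\|\leq\frac{2(2\gamma+e)}{1-\alpha}\min\Big\{C_n,\ 150\,\Gamma\log_2\frac{4}{1-\alpha}\Big\}.
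\end{align*}
For fixed $n$, this has the same order in the horizon as the bound for online PI with exact policy evaluation in \cite[Theorem 2]{lixie}. For $\gamma=0$, it shows that the classical loss of order $e/(1-\alpha)^2$ cannot occur for relaxed VI with a fixed number of states.
\end{example}

\begin{example}[SSP Problems with Improper Policies]
Consider (\ref{mdp}) with $\alpha=1$, where $1-\sum_yp_{xy}(u)$ is the termination probability. Suppose that all stage costs are at least $c>0$ and that a proper policy exists. This is a semicontractive model. If the costs paid upon termination move by at most $\gamma$ per step and the other costs are fixed, Example \ref{e1} applies with $z^\pm=\pm\gamma\one$. Hence the residual is eventually below any $r>C_n(2\gamma+e)$.

Suppose that $r<c$. Iterating $T_{k,\mu_k}J_k\leq J_k+r\one$ shows that $\mu_k$ is proper and that $(1-r/c)J_{k,\mu_k}\leq J_k$. Iterating $J_k\leq T_kJ_k+r\one$ along an optimal policy gives $J_k\leq(1+r/c)J_k^*$. Thus $J_{k,\mu_k}\leq\frac{c+r}{c-r}J_k^*$, however long the expected paths are.
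\end{example}

\begin{example}[Average Cost MDPs]
Consider a fixed model (\ref{mdp}) with $\alpha=1$ and no termination, and suppose that $TJ=J+\lambda\one$ has a solution. Theorem \ref{t3} applies to the mapping $T-\lambda\one$ and the sequence $J_k-k\lambda\one/2$. Hence $\limsup_k\|TJ_k-J_k-\lambda\one\|\leq C_ne$. Since the average cost of $\mu_k$ is at most $\max_x(TJ_k-J_k)(x)$, it is asymptotically within $C_ne$ of optimal. No mixing assumption or bound on the span of the bias is needed.
\end{example}

\begin{example}[The Role of the Hypotheses]
The following small models explain the form of the results.
\begin{enumerate}
\item {\em The residual cannot be replaced by $\|J_k-J_k^*\|$.} For $n=1$, $TJ=\alpha J$, and constant errors $e$, the iterates tend to $2e/(1-\alpha)$.
\item {\em Relaxation is needed.} Let $T$ swap two coordinates and multiply them by $\alpha$. With errors $(-1)^k(e,-e)$, the residual of unrelaxed VI tends to $(1+\alpha)e/(1-\alpha)$.
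\item {\em The drift of $J_k^*$ alone is not enough.} Let $n=1$, $J_k^*=k\gamma$, and $T_kJ=J_k^*+\alpha(J-J_k^*)$. If at a late time $T_k$ is replaced by the constant mapping with value $J_k^*$, the residual is close to $2\gamma/(1-\alpha)$.
\item {\em The constant must grow with $n$, even for MDPs.} Let $(TJ)(x)=J(x+1\bmod n)$ with $n\geq4$, and let $J_k(x)=\cos((2x+k)\pi/n)$. Then (\ref{alg}) holds with $e=1-\cos(\pi/n)$, and the residual is at least $\sin(2\pi/n)=\Omega(ne)$.
\end{enumerate}
\end{example}

\section{Conclusion}\label{s7}

This paper has shown that, for online abstract DP with nonexpansive mappings, a finite state space can take the place of contraction. The Bellman residual of relaxed online VI is linear in the drift and the approximation error, with a constant that depends only on the number of states. That constant is polynomial for MDPs and at least exponential for minimax models. Its exact order remains open in both cases: it lies between $n$ and $n^{27}$ in the first, and between $2^{\Omega(n)}$ and $2^{O(n^2)}$ in the second. Asynchronous updates and monotone models that are not nonexpansive are further natural directions.

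\section*{Appendix}

\noindent{\em The Proof of Theorem \ref{t3}:}

The idea is that concavity allows comparisons at fine time scales to be tilted by displacements seen at coarser scales. A suitable tilt breaks the ties between all states that have ever moved differently.

{\em Step 0: Preparations.} Put $m=n+1$. Add a state $0$, and replace $T$ by the mapping
\begin{align*}
(a,J)\mapsto\big(a,\ a\one+T(J-a\one)\big).
\end{align*}
By Assumptions \ref{a1}--\ref{a3}, this mapping is monotone and concave, and it commutes with adding constants. Extending the frozen orbits by a zero coordinate changes no norm. Write $\max J$ for the largest coordinate of $J\in\mathbb{R}^m$. Then $\max(TJ-TJ')\leq\max(J-J')$, and the same holds for $S$.

Let $\Theta=\{0,\frac1{4m},\frac2{4m},\ldots,1\}$. For vectors $A,A'\in\mathbb{R}^m$, the function $G(\theta)=\max(A+\theta A')$ has at most $m$ linear pieces. It therefore equals $A(c)+\theta A'(c)$, for a single state $c$, at three consecutive points of $\Theta$. If $\theta^*$ is the middle one, call $(\theta^*,c)$ a {\em stable pair} for $(A,A')$. Comparing slopes shows that, for any real numbers $a,b$ and any $g\geq0$,
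\begin{align}
a+\theta b\leq G(\theta)+g\ \text{ on }\Theta\quad\text{and}\quad a+\theta^*b\geq G(\theta^*)-g\quad\Longrightarrow\quad|b-A'(c)|\leq8mg.\label{stable}
\end{align}

Let $c_0>0$ be a sufficiently small absolute constant, and set
\begin{align*}
\epsilon=\frac{c_0}{m^3},\quad\Lambda=4\Big\lceil\frac\Gamma\epsilon\Big\rceil,\quad\zeta=\frac\epsilon\Lambda,\quad\eta=\frac{\zeta}{m^4},\quad Q=\Big\lceil\frac{m^2}{c_0\epsilon\eta}\Big\rceil,\quad R=\frac{Q\Delta}{\epsilon}.
\end{align*}
For fixed $c_0$, the quantities $\Lambda$, $\Delta/\beta$, $Q$, and $R/\beta$ have orders $m^5$, $m^7$, $m^{17}$, and $m^{27}$. Also, $R/\beta\leq3Q\Lambda^2\leq\Lambda^Q$. By Lemma \ref{l3}(c), it suffices to derive a contradiction from $r_q>R$. From now on, $O(\cdot)$ hides absolute constants that do not depend on $c_0$.

Put $\bar W=W_0^{i(R)}$. By Lemma \ref{l3}, for $i\leq i(R)$ and $-N_i/2\leq t\leq0$,
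\begin{align}
\|v_t^i\|\leq2R,\qquad\|W_t^i-\bar W\|\leq2RN_i.\label{slow}
\end{align}

{\em Step 1: The tilt.} Say that orbit $i$ {\em splits} a pair of states if their coordinates in $W_t^i-\bar W$ differ by at least $\zeta RN_i$ for some $t\in[-N_i/2,0]$. The $m^2$ index ranges $(i(\sigma),i(\sigma+R/m^2)]$, for $\sigma=0,R/m^2,\ldots,R-R/m^2$, are disjoint, and there are fewer than $m^2/2$ pairs of states. So in one of these ranges no pair is split for the first time. Denote the corresponding $\sigma$ by $\sigma_0$, and put $i_0=i(\sigma_0)$.

Call two states {\em tied} if no orbit $i\leq i_0$ splits them. In particular, each state is tied to itself. For an orbit $i$ in the chosen range, the increments of two tied coordinates over any subinterval of $[-N_i/2,0]$ differ by at most $2\zeta RN_i$.

For each pair $\pi$ that is not tied, choose an orbit $i_\pi\leq i_0$ and a point $W_\pi$ of it that witnesses the split. Put
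\begin{align*}
B=\sum_\pi w_\pi\frac{W_\pi-\bar W}{N_{i_\pi}},\qquad W^\circ=\bar W+N_{i_0}B,
\end{align*}
with independent weights $w_\pi$ uniform on $[0,m^{-2}]$. For $\pi=\{x,y\}$, conditioning on the other weights shows that $|B(x)-B(y)|<\eta R$ has probability at most $2\eta m^2/\zeta=2/m^2$. By a union bound, the weights can be fixed so that
\begin{align}
|B(x)-B(y)|<\eta R\quad\Longrightarrow\quad x\text{ and }y\text{ are tied}.\label{tied}
\end{align}
By (\ref{slow}), $\|B\|\leq R$. Moreover, $W^\circ$ is a convex combination of $\bar W$ and the points $W_\pi$, so concavity and (\ref{slow}) give
\begin{align}
SW^\circ\geq W^\circ-2R\one,\qquad TW^\circ\geq W^\circ-4R\one.\label{anchor}
\end{align}

For $1\leq l\leq2m+1$, put $\sigma_l=\sigma_0+lR/(4m^3)$ and $I_l=\{i(\sigma_l)-Q+1,\ldots,i(\sigma_l)\}$. Consecutive levels differ by $\epsilon R/(4c_0)=Q\Delta/(4c_0)$, so Lemma \ref{l3}(b) gives $i(\sigma_l)-i(\sigma_{l-1})\geq2Q$. Hence every $i\in I_l$ lies in the chosen range, is smaller than $q$, and satisfies
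\begin{align}
r_i\geq\sigma_l-\epsilon R,\qquad\|v_t^i\|\leq\sigma_l+\Delta\quad(t\geq-N_i/2),\qquad RN_i/N_{i_0}\leq\beta.\label{range}
\end{align}

{\em Step 2: Tilted orbits are admissible.} Fix $i\in I_l$, a sign $\chi\in\{-1,1\}$, and $\theta\in\Theta$. We construct a sequence $\hat z_t$, $-N_i/2\leq t\leq0$, that is admissible for $p=\max$ and satisfies
\begin{align}
\|\hat z_{t+1}-\hat z_t-(\chi v_t^i+\theta\epsilon B)\|=O(\beta).\label{tilt}
\end{align}
Let $\kappa=\theta\epsilon/N_{i_0}$, $\lambda_t=1-\chi\kappa t>0$, and $z_t=\lambda_t(W_t^i-W^\circ)$. For $\lambda>0$, define
\begin{align*}
F_\lambda(z)=\lambda\big[T(W^\circ+z/\lambda)-TW^\circ\big].
\end{align*}
Then $\max(F_\lambda(z)-F_\lambda(z'))\leq\max(z-z')$, and concavity makes $F_\lambda(z)$ nondecreasing in $\lambda$. A direct computation gives
\begin{align*}
y_t:=2z_{t+1}-z_t=F_{\lambda_t}(z_t)+\lambda_t(TW^\circ-W^\circ)-2\chi\kappa(W_{t+1}^i-W^\circ).
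\end{align*}
For $a\leq t$ we have $\chi F_{\lambda_t}\leq\chi F_{\lambda_a}$. Hence, by (\ref{slow}) and (\ref{anchor}),
\begin{align*}
\max\big(\chi(y_t-y_a)\big)\leq\max\big(\chi(z_t-z_a)\big)+8\kappa R(t-a).
\end{align*}
Put $\hat z_t=\chi z_t-2\kappa Rt^2\one$. Then $2\hat z_{t+1}-\hat z_t=\chi y_t-2\kappa R(t^2+4t+2)\one$, so the last inequality says that $\hat z$ is admissible. Finally,
\begin{align*}
\hat z_{t+1}-\hat z_t=\chi\lambda_{t+1}v_t^i+\kappa(W^\circ-W_t^i)-2\kappa R(2t+1)\one.
\end{align*}
This proves (\ref{tilt}), because $\kappa(W^\circ-\bar W)=\theta\epsilon B$ and $\kappa RN_i\leq\beta$.

{\em Step 3: An orbit with nearly constant tilted speeds.} Define $G_t^i(\chi,\theta)=\max(\chi v_t^i+\theta\epsilon B)$, which has absolute value at most $3R$. By (\ref{shift}) and (\ref{tilt}),
\begin{align}
G_t^i\leq G_a^i+O(\beta),\qquad-N_i/2\leq a\leq t<0.\label{mono}
\end{align}
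Suppose that $i,i+1\in I_l$. By Lemma \ref{l3}(a), (\ref{tilt}), and (\ref{mono}), the sequence $\hat z$ of orbit $i+1$ satisfies the hypothesis of Lemma \ref{l2}(a) with $\sigma=G^i_{-N_{i+1}}+O(\beta)$ and $\delta=4\beta N_i$. Applying that lemma from $-N_{i+1}/2$ to $-N_{i+1}/4+1$ gives
\begin{align*}
G^{i+1}_{-N_{i+1}/4}\leq G^i_{-N_{i+1}}+O(\Delta).
\end{align*}
Consequently, for each $(\chi,\theta)$, the drops $G^i_{-N_i/4}-G^i_{-N_{i+1}}$ sum over $i\in I_l$ to at most $6R+O(Q\Delta)=O(R)$. Each drop is at least $-O(\beta)$, and there are $O(m)$ pairs $(\chi,\theta)$. Averaging over $I_l$ yields an index $i=i_l\in I_l$ such that
\begin{align}
G^i_{-N_i/4}-G^i_{-N_{i+1}}\leq O(d)\quad\text{for all }(\chi,\theta),\qquad d:=\frac{mR}{Q}.\label{drop}
\end{align}
Note that $\beta\leq d$ and $md\leq c_0\epsilon\eta R$.

{\em Step 4: This orbit is nearly straight.} Let $i=i_l$, $h=N_{i+1}$, $\tau_l=N_i/4$, and $P_l=W^i_{-\tau_l}$. Choose $\chi_l$ so that $\max(\chi_lv^i_{-\tau_l})=\|v^i_{-\tau_l}\|$. Write $G(\theta)=G^i_{-\tau_l}(\chi_l,\theta)$, and let $(\theta^*,c)$ be a stable pair for $(\chi_lv^i_{-\tau_l},\epsilon B)$. By (\ref{range}), $G\geq\sigma_l-2\epsilon R$ on $\Theta$.

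Cut $[-\tau_l,-2\Gamma h]$ into intervals $[t,t+h]$, and for one of them put $V=\chi_l(W^i_{t+h}-W^i_t)/h$. By (\ref{mono}), $\max(V+\theta\epsilon B)\leq G(\theta)+O(\beta)$ on $\Theta$. Apply Lemma \ref{l2}(b) to $\hat z$ from $t$ to $-h+1$. Together with (\ref{tilt})--(\ref{drop}), it gives
\begin{align*}
\max(V+\theta^*\epsilon B)\geq G(\theta^*)-O(d).
\end{align*}
Let $x$ attain this maximum. By (\ref{stable}), $\epsilon|B(x)-B(c)|\leq O(md)<\epsilon\eta R$, provided that $c_0$ is small. So $x$ is tied to $c$ by (\ref{tied}), and
\begin{align*}
V(c)\geq V(x)-2\zeta R\Lambda\geq\sigma_l-O(\epsilon R).
\end{align*}
The state $c$ is the same for all the intervals, and the remaining time is $2\Gamma h\leq2\epsilon\tau_l$. Summing therefore shows that
\begin{align}
A^l:=\chi_l(W_0^{i_l}-P_l)/\tau_l\qquad\text{satisfies}\qquad\max A^l\geq\sigma_l-O(\epsilon R).\label{fast}
\end{align}

{\em Step 5: The contradiction.} Let $(\theta_l,x_l)$ be a stable pair for $(A^l,\epsilon B)$. By (\ref{fast}), $A^l(x_l)\geq\sigma_l-O(\epsilon R)$. Among the $2m+1$ levels there are $j<l$ with $\chi_j=\chi_l=:\chi$ and $x_j=x_l$. Put $\lambda=\theta_j\epsilon\tau_j/N_{i_0}$, so that $\lambda R\leq\beta$. For $-\tau_l\leq t\leq0$, define
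\begin{align*}
E_t=\begin{cases}(1-\lambda)W_t^{i_l}+\lambda W^\circ-P_j,&\chi=1,\\ (1-\lambda)P_j+\lambda W^\circ-W_t^{i_l},&\chi=-1.\end{cases}
\end{align*}
Concavity and (\ref{anchor}) give $(1-\lambda)SJ+\lambda W^\circ\leq S((1-\lambda)J+\lambda W^\circ)+2\beta\one$ for every $J$. Use this with $J=W_t^{i_l}$ if $\chi=1$, and with $J=P_j$ if $\chi=-1$. Since $\|SP_j-P_j\|\leq\sigma_j+\Delta$, in both cases
\begin{align}
\max E_{t+1}\leq\max E_t+\sigma_j+\Delta+2\beta.\label{upper}
\end{align}

On the other hand, $i_l-i_j\geq Q$, so $R\tau_l\leq\beta\tau_j$. Lemma \ref{l3}(a) and (\ref{slow}) then give
\begin{align*}
\|E_t/\tau_j-(A^j+\theta_j\epsilon B)\|=O(\beta).
\end{align*}
Let $x$ maximize $E_{-\tau_l}$. By (\ref{stable}), $\epsilon|B(x)-B(x_j)|\leq O(m\beta)<\epsilon\eta R$. Thus $x$ is tied to $x_j=x_l$, and
\begin{align*}
\max E_0-\max E_{-\tau_l}\geq E_0(x)-E_{-\tau_l}(x)\geq\big(A^l(x_l)-8\zeta R-2\beta\big)\tau_l\geq\big(\sigma_l-O(\epsilon R)\big)\tau_l.
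\end{align*}
Comparison with (\ref{upper}) yields $\sigma_l-\sigma_j\leq O(\epsilon R)$. But $\sigma_l-\sigma_j\geq\epsilon R/(4c_0)$, which is a contradiction for small $c_0$. Hence $r_q\leq R$, and Theorem \ref{t3} follows.
\hfill\rule{2mm}{2mm}

\begin{thebibliography}{99}

\bibitem{denardo}
E. V. Denardo, ``Contraction mappings in the theory underlying dynamic programming,'' {\em SIAM Review}, vol. 9, 1967.

\bibitem{bertsekas}
D. P. Bertsekas, {\em Abstract Dynamic Programming}, 2nd ed. Athena Scientific, 2018.

\bibitem{lixie}
X. Li and L. Xie, ``Online abstract dynamic programming with contractive models,'' arXiv:2107.01383, 2021.

\bibitem{bernstein}
A. Bernstein and E. Dall'Anese, ``Asynchronous and distributed tracking of time-varying fixed points,'' in {\em Proc. IEEE Conference on Decision and Control}, 2018.

\bibitem{zhang}
Z. Zhang, ``A contractive feedback semantics for reinforcement learning,'' arXiv:2605.24759, 2026.

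\bibitem{khodadadian}
S. Khodadadian, ``Stochastic tracking of drifting affine fixed points,'' arXiv:2610.25699, 2026.

\bibitem{ndp}
D. P. Bertsekas and J. N. Tsitsiklis, {\em Neuro-Dynamic Programming}. Athena Scientific, 1996.

\bibitem{scherrer}
B. Scherrer and B. Lesner, ``On the use of non-stationary policies for stationary infinite-horizon Markov decision processes,'' in {\em Advances in Neural Information Processing Systems}, 2012.

\bibitem{schweitzer}
P. J. Schweitzer, ``Iterative solution of the functional equations of undiscounted Markov renewal programming,'' {\em Journal of Mathematical Analysis and Applications}, vol. 34, 1971.

\bibitem{baillon}
J.-B. Baillon and R. E. Bruck, ``The rate of asymptotic regularity is $O(1/\sqrt{n})$,'' in {\em Theory and Applications of Nonlinear Operators of Accretive and Monotone Type}. Dekker, 1996.

\bibitem{cominetti}
R. Cominetti, J. A. Soto, and J. Vaisman, ``On the rate of convergence of Krasnosel'skii--Mann iterations and their connection with sums of Bernoullis,'' {\em Israel Journal of Mathematics}, vol. 199, 2014.

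\bibitem{leeryu}
J. Lee and E. K. Ryu, ``Optimal non-asymptotic rates of value iteration for average-reward Markov decision processes,'' arXiv:2504.09913, 2025.

\bibitem{bravo}
M. Bravo, R. Cominetti, and M. Pavez-Sign\'e, ``Rates of convergence for inexact Krasnosel'skii--Mann iterations in Banach spaces,'' {\em Mathematical Programming}, vol. 175, 2019.

\bibitem{dallanese}
E. Dall'Anese, A. Simonetto, and A. Bernstein, ``On the convergence of the inexact running Krasnosel'skii--Mann method,'' {\em IEEE Control Systems Letters}, vol. 3, 2019.

\bibitem{boyd}
S. Boyd and J. Doyle, ``Comparison of peak and RMS gains for discrete-time systems,'' {\em Systems \& Control Letters}, vol. 9, 1987.

\bibitem{lemmens}
B. Lemmens and R. Nussbaum, {\em Nonlinear Perron--Frobenius Theory}. Cambridge University Press, 2012.

\bibitem{stepanov}
E. Stepanov and Y. Teplitskaya, ``Self-contracted curves have finite length,'' {\em Journal of the London Mathematical Society}, vol. 96, 2017.

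\bibitem{zolotov}
V. Zolotov, ``Sets with small angles in self-contracted curves,'' arXiv preprint, 2018.

\bibitem{mvv}
K. Mulmuley, U. V. Vazirani, and V. V. Vazirani, ``Matching is as easy as matrix inversion,'' {\em Combinatorica}, vol. 7, 1987.

\bibitem{mcshane}
E. J. McShane, ``Extension of range of functions,'' {\em Bulletin of the American Mathematical Society}, vol. 40, 1934.

\end{thebibliography}

\end{document}
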